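# How Smooth Must a Quantum Loop Be? Tight Bounds between Running Time and Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang, Ying and Wu developed automatic differentiation for quantum programs with unbounded loops. Their analysis rests on an exponentially decaying running time, and they show that a heavy-tailed program can be nowhere differentiable. We determine what lies between these cases. We count executions of parameterized gates and, as in their language, allow infinite-dimensional variables and arbitrary constant gates.

For every continuous periodic function $f$ and parameter value $\theta$, we characterize the running-time tails at $\theta$ of programs that compute $f$ exactly. Tails are weighted by the norm of the observable, and the characterization is tight up to a factor depending only on the number of parameters. In particular, the least weighted expected running time is comparable to a Dini integral of the local affine approximation error of $f$. For $|f|\le1$, one program meets this bound at all $\theta$, up to an additive constant and an iterated logarithm in the integrand. We prove that the iterated logarithm is necessary. Indeed, some Lipschitz function has uniformly bounded optimal cost, yet every program computing it has infinite expected running time at some $\theta$.

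## 1 Introduction

Differentiable quantum programming trains a program by differentiating its expected output. Zhu et al. [2020] treated bounded loops, and Fang, Ying and Wu [2022], cited below as FYW, extended the framework to unbounded ones. FYW work in finite dimension, where the probability of leaving a loop after $n$ iterations decays exponentially. They justify this restriction by an infinite-dimensional program that computes a Weierstrass function.

**Running Time and Regularity.** That program executes about $2^k$ parameterized gates with probability $2^{-k}$, so its expected running time is only just infinite. This suggests two questions. How much regularity does a bound on the running time force? Can every function with that much regularity be computed within the bound? The answers show how far any differentiability theorem based on running time can go.

**Contributions.** Our lower bounds apply to every program of the FYW language with a bounded observable. Our constructions are for periodic functions. They use infinite-dimensional variables, and we do not bound their unparameterized work.

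- A criterion, tight up to constants, for the tails attainable at one parameter value (Theorem 4.2). It gives the optimal $p$-th moment for every positive $p\ne2$. (Sect. 4)
- One program whose expected running time is nearly optimal at all parameter values, losing an iterated logarithm (Theorem 5.1). (Sect. 5)
- A lower bound showing that this loss cannot be reduced (Theorem 5.2). (Sect. 5)
- Three examples. The tail of the Weierstrass program has the optimal order. Some $C^1$ function requires infinite expected running time at a point. A program of bounded expected running time can have a derivative that is discontinuous almost everywhere. (Sect. 6)

**Related Work.** The closest classical subject is the Bernoulli factory of Keane and O'Brien [1994], which turns a $p$-coin into an $f(p)$-coin. Nacu and Peres [2005] related exponential tails to analyticity and gave necessary conditions for finite moments. Holtz, Nazarov and Peres [2011] characterized uniform power-law tails by Hölder classes of non-integer order. Dale, Jennings and Rudolph [2015] studied which functions can be simulated from quantum coins. Our results concern sequential gate access, arbitrary tails and individual parameter values.

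Belovs and Yolcu [2023] characterize a Las Vegas query complexity that charges only the queried part of a superposition, and Laneve [2025] applies their framework to quantum signal processing. A while-program has classical control and pays for every gate it executes. Hu, Hu and Zhou [2026] bound the expected number of such gates in testing between two phases. Gehnen, Unruh and Katoen [2026] analyse the running time of a given program, whereas we optimize over all programs for a given function.

We borrow several ideas:

- the hybrid argument [Bennett et al. 1997];
- the numbers $\beta$ of Jones [1990];
- randomized telescoping sums [Rhee and Glynn 2015];
- phase estimation at doubling precision [Ambainis 2012];
- weakly measured loops [Mizel 2009];
- iterated-logarithm lower bounds for sequential tests [Farrell 1964].

## 2 Challenges and Our Key Ideas

Let $T$ count the parameterized gates executed in a run. Let $\omega(r)$ be the error of the best affine approximation to $f$ within distance $r$ of $\theta$. Table 1 lists special cases of the results of Sect. 4.

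| Running time at $\theta$ | Attainable if and only if |
|---|---|
| $\Pr(T>n)=O(n^{-p})$, $0<p<2$ | $\omega(r)=O(r^p)$ |
| $\mathbb E\,T<\infty$ | $\int_0^1\omega(r)r^{-2}dr<\infty$ |
| $\Pr(T>n)=O(n^{-2})$ | $\omega(r)=O(r^2\log^2(1/r))$ |
| exponential tail, or even $T\le1$ | $\omega(r)=O(r^2)$ |

*Table 1. Running time against regularity as $r\to0$, for continuous periodic $f$.*

### 2.1 Attaining a Prescribed Tail

The natural construction expands $f$ into trigonometric polynomials and runs the circuit for a random term. A circuit with $n$ gates has $\omega(r)=O(\min(1,n^2r^2))$. With tail $n^{-2}$, this method therefore reaches only $r^2\log(1/r)$ and misses the third row of Table 1.

*Our solution:* We use a weakly measured loop that lets the unperturbed amplitude leave at the prescribed rate while the perturbed amplitude accumulates. It detects a change of parameter with the largest possible probability, up to a constant, and never fires at $\theta$. Whatever runs after it fires costs nothing at $\theta$.

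### 2.2 Serving All Parameter Values

A program that is fast everywhere must discover how rough $f$ is near the current parameter. Its tests sometimes err, yet its expected output must be exact.

*Our solution:* The probability of selecting each scale is a known trigonometric polynomial, so we divide the target function by it. The division is safe if the errors are summable over scales, which costs an iterated logarithm. For the converse, the probability of stopping in a given time window is analytic in the parameter. Stopping quickly in the gaps of a Cantor-like set therefore forces some stopping on the set itself, and these losses accumulate.

## 3 Parameterized Quantum While-Programs

### 3.1 Syntax and Expectation Functions

We use the language of FYW, with parameters $\theta\in\mathbb R^d$:

$$
\begin{aligned}
P::={}&\mathbf{skip}\mid q:=|0\rangle\mid \bar q:=U[\bar q]\mid \bar q:=e^{-i\theta_j\sigma}[\bar q]\mid P_1;P_2\\
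&\mid\mathbf{if}\ (\square m\cdot M[\bar q]=m\to P_m)\ \mathbf{fi}\mid\mathbf{while}\ M[\bar q]=1\ \mathbf{do}\ P\ \mathbf{od}.
\end{aligned}
$$

Variables have separable state spaces, $U$ is any unitary, and $\sigma$ is any density operator. A program comes with an input state $\rho$ and a bounded observable $O$. It *computes* $f$ if $f(\theta)=\operatorname{tr}(O[\![P(\theta)]\!](\rho))$ for every $\theta$. Runs that do not terminate contribute zero.

### 3.2 Running Time and Regularity

Let $T\in\{0,1,\dots,\infty\}$ count the parameterized statements executed. Define

$$
u_n(\theta)=\|O\|\Pr\nolimits_\theta(T>n),\qquad \Lambda_n(\theta)=\sum_{i=0}^{n-1}\sqrt{u_i(\theta)},\qquad \operatorname{cost}(\theta)=\sum_{n\ge0}u_n(\theta)=\|O\|\,\mathbb E_\theta T .
$$

We call $(u_n)$ the *weighted tail*. Without the weight, one could shrink any tail by running the program rarely and enlarging its output.

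Write $|\cdot|$ for the maximum norm, and set

$$
\omega_f(\theta,r)=\inf_{A\text{ affine}}\ \sup_{|\phi-\theta|\le r}|f(\phi)-A(\phi)|,\qquad \beta_f(\theta,r)=\omega_f(\theta,r)/r .
$$

*Periodic* means $2\pi$-periodic in each coordinate. Constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ below depend only on $d$, and on $p$ where it occurs.

### 3.3 Procedures

We describe constructions as procedures with countably many classical states. Their only parameterized gates are $e^{-i\theta_j|+\rangle\langle+|}$, which equal $e^{-i\theta_jX/2}$ up to a phase.

Such a procedure can be written as one loop. The body applies a fixed channel, implemented by resetting an ancilla and applying a unitary. A case statement then executes the requested gate, if any.

A procedure has *bound* $M$ if it outputs $\pm M$. Any output in $[-M,M]$ can be rounded randomly to this form without changing its mean.

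**Lemma 3.1 (Mixing).** *Given procedures with bounds $M_k$ and $M=\sum_kM_k<\infty$, there is a procedure with bound $M$ whose mean and weighted tail are the sums of theirs. It terminates almost surely wherever they all do.*

*Proof.* Run procedure $k$ with probability $M_k/M$ and multiply its output by $M/M_k$. ∎

## 4 Optimal Running Time at One Parameter Value

**Lemma 4.1.** *If a program computes $f$, then for all $\theta$, $r>0$ and integers $n\ge0$,*

$$
\omega_f(\theta,r)\le r^2\Lambda_n(\theta)^2+2u_n(\theta).
$$

*Proof.* See Appendix A.1. ∎

The right side involves the running time only at $\theta$. The next theorem shows that this is essentially the only constraint.

**Theorem 4.2 (Attainable Tails).** *Fix $\theta$ and $\tau_0\ge\tau_1\ge\dots\ge0$, and put $H_n=\big(\frac1n\sum_{i<n}\sqrt{\tau_i}\big)^2$.*

*(a) If a program computes $f$ with $u_n(\theta)\le\tau_n$ for all $n$, then $\omega_f(\theta,\pi/n)\le12H_n$ for all $n\ge1$.*

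*(b) Suppose that $f$ is continuous and periodic, $\tau_n\to0$, and $\omega_f(\theta,\pi/n)\le H_n$ for all $n\ge1$. Then some program computes $f$, terminates almost surely at every parameter value, and has $u_n(\theta)\lesssim\tau_n$ for all $n$.*

*Proof.* Part (a) follows from Lemma 4.1, since $\tau_n\le H_n$ and $\pi^2+2<12$. For (b), see Appendix A.3. ∎

**Corollary 4.3 (Optimal Moments).** *For continuous periodic $f$, the infimum over programs computing $f$ satisfies*

$$
\inf\ \|O\|\,\mathbb E_\theta T^p\asymp
\begin{cases}
\int_0^\infty\omega_f(\theta,r)\,r^{-p-1}dr,&0<p<2,\\[2pt]
\sup_{r>0}\omega_f(\theta,r)/r^2,&p>2.
\end{cases}
$$

*The lower bounds need neither continuity nor periodicity.*

*Proof.* Let $p<2$ and $u(t)=u_{\lfloor t\rfloor}(\theta)$. Lemma 4.1 gives $\omega_f(\theta,1/t)\le t^{-2}(\int_0^t\sqrt u)^2+2u(t)$. Multiply by $t^{p-1}$, integrate, and apply Hardy's inequality (Appendix A):

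$$
\int_0^\infty\omega_f(\theta,r)r^{-p-1}dr\le\Big(\frac4{(2-p)^2}+2\Big)\frac{\|O\|\,\mathbb E_\theta T^p}{p}.
$$

Conversely, Theorem 4.2(b) applies with $\tau_n=\omega_f(\theta,\pi/(n+1))$. It gives $u(t)\lesssim\omega_f(\theta,\pi/t)$, and we integrate again.

For $p>2$, Cauchy–Schwarz gives $\Lambda_\infty^2\le\big(\sum_{n\ge1}n^{1-p}\big)\|O\|\,\mathbb E_\theta T^p$. Letting $n\to\infty$ in Lemma 4.1 proves the lower bound. For the upper bound, take $\tau_0=\pi^2\sup_r\omega_f(\theta,r)/r^2$ and $\tau_n=0$ for $n\ge1$. ∎

*Remark 4.4.* For $p=1$, the optimal cost is comparable to $\int_0^\infty\beta_f(\theta,r)\,dr/r$. If this is finite, the best slopes at radii $2^{-j}$ converge and $\omega_f(\theta,r)=o(r)$, so $f$ is differentiable at $\theta$.

Some hypothesis on termination is needed even in finite dimension, although Theorem 3.5 of FYW is stated without one. With $M_1=|0\rangle\langle0|$ and $O=I$, the program

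$$
q:=|0\rangle;\ \mathbf{while}\ M[q]=1\ \mathbf{do}\ q:=e^{-i\theta|+\rangle\langle+|}[q]\ \mathbf{od}
$$

has expectation $0$ on $2\pi\mathbb Z$ and $1$ elsewhere.

## 5 One Program for All Parameter Values

The program of Theorem 4.2 is tuned to $\theta$, whereas training visits many parameter values. Put $\Gamma(x)=x\log(2+|\log x|)$ and $\Gamma(0)=0$.

**Theorem 5.1 (Simultaneous Upper Bound).** *Let $f$ be periodic and Borel, with $|f|\le1$. There is a program with $\|O\|\lesssim1$ that, at every continuity point $\theta$ of $f$, terminates almost surely, has expected output $f(\theta)$, and satisfies*

$$
\operatorname{cost}(\theta)\lesssim1+\int_0^1\Gamma(\beta_f(\theta,r))\,\frac{dr}r .
$$

*Proof.* See Appendix A.2. ∎

For small $\beta$, the integrand exceeds that of the pointwise optimum by a factor of order $\log\log(1/\beta)$. No smaller order suffices, even to keep the cost finite.

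**Theorem 5.2 (The Iterated Logarithm Is Necessary).** *Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\Phi(x)=o(x\log\log(1/x))$ as $x\to0$. There is a Lipschitz periodic $f:\mathbb R\to[0,1]$ with*

$$
\sup_\theta\int_0^1\Phi(\beta_f(\theta,r))\,\frac{dr}r<\infty
$$

*such that every program computing $f$ has $\mathbb E_\theta T=\infty$ for some $\theta$.*

*Proof.* See Appendix A.4. ∎

Taking $\Phi(x)=x$ and using Corollary 4.3, we obtain a function whose programs $P$ satisfy

$$
\sup_\theta\inf_P\operatorname{cost}(\theta)<\infty\qquad\text{but}\qquad\inf_P\sup_\theta\operatorname{cost}(\theta)=\infty .
$$

Thus Theorem 5.1 is optimal among bounds of this integral form as $\beta\to0$. We do not claim that its integral characterizes the functions computable in bounded expected time.

## 6 Case Studies

### 6.1 The Weierstrass Program

Example 3.6 of FYW computes $f=1+\sum_{k\ge1}2^{-k}\sin(2^k\theta)$ with a tail of order $1/n$. We claim that $\omega_f(\theta,r)\asymp r$ for all $\theta$ and $r\le\pi$. Linearizing the terms with $2^kr\le1$ gives the upper bound.

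For the lower bound, take the sixth central difference with step $h=\pi2^{-k}$, divided by $64$. It annihilates affine functions and all terms after the $k$-th. It multiplies term $k$ by $-1$, and term $k-i$ by a factor of modulus $\sin^6(\pi2^{-i-1})\le8^{-i}$. Evaluate it at a point $\theta'$ within $h/2$ of $\theta$ where $|\sin2^k\theta'|=1$. This gives

$$
\omega_f(\theta,4h)\ge2^{-k}\Big(1-\sum_{i\ge1}4^{-i}\Big)=\tfrac23\,2^{-k}.
$$

By Theorem 4.2(a), every program for $f$ has $\Lambda_n(\theta)\gtrsim\sqrt n$. None has a tail $o(1/n)$ at even one parameter value.

### 6.2 A Continuous Derivative Does Not Suffice

Let $f$ be a periodic $C^1$ function equal to $|\theta|/\log(1/|\theta|)$ near $0$. Its values at $0$ and $\pm r$ give $\omega_f(0,r)\ge r/(2\log(1/r))$ for small $r$. By Corollary 4.3, every program for $f$ has $\mathbb E_0T=\infty$.

### 6.3 A Derivative That Is Discontinuous Almost Everywhere

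We adapt Volterra's example. Let $F$ be a nonempty, closed, nowhere dense subset of the circle. On each gap $(\alpha,\alpha')$, put

$$
D=\frac{(\theta-\alpha)(\alpha'-\theta)}{\alpha'-\alpha},\qquad f_F=\tfrac13D^2\sin(1/D),
$$

and let both vanish on $F$. The derivative $f_F'$ exists everywhere and is bounded by an absolute constant. It is continuous off $F$ and has oscillation at least $1/3$ at each point of $F$.

The function $D$ is $1$-Lipschitz, and $|f_F''|\lesssim D^{-2}$ off $F$. Hence $\beta\lesssim r/D^2$ for $r\le D^2/4$, and $\beta\lesssim D^2/r+r$ for all $r$. Since $\Gamma(x)=O(\sqrt x)$ on bounded intervals, Theorem 5.1 gives cost $O(1)$, uniformly in $\theta$ and $F$.

Choose such sets $F_n$ with union of full measure, and let $f=\sum_n\varepsilon^nf_{F_n}$ for a small constant $\varepsilon$. By Lemma 3.1, some program computes $f$ with $\sup_\theta\mathbb E_\theta T<\infty$. If $n$ is the first index with $\theta\in F_n$, then $f'$ has oscillation at least $\varepsilon^n(1/3-O(\varepsilon))>0$ at $\theta$.

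## A Detailed Proofs

We use four classical results [Hardy et al. 1952; Timan 1963; Ransford 1995]. Degrees of trigonometric polynomials are taken in each variable.

- **Hardy.** For $w\ge0$ and $p<2$, $\int_0^\infty t^{p-3}\big(\int_0^tw\big)^2dt\le\frac4{(2-p)^2}\int_0^\infty t^{p-1}w^2dt$.
- **Bernstein.** A trigonometric polynomial $q$ of degree $n$ satisfies $\|\partial^\alpha q\|_\infty\le n^{|\alpha|}\|q\|_\infty$, where $|\alpha|$ is the order of the derivative.
- **Jackson.** A periodic $C^2$ function with second derivatives bounded by $B$ is uniformly within $O(B/n^2)$ of a trigonometric polynomial of degree $n$.
- **Two constants.** There is $\kappa\in(0,1)$ such that every $h$ holomorphic near the closed unit disc satisfies $|h(0)|\le(\max_{[-1/2,-1/4]}|h|)^\kappa(\max_{|z|\le1}|h|)^{1-\kappa}$.

### A.1 Proof of Lemma 4.1

Purify $\rho$, scale the resulting vector to squared norm $\|O\|$, and scale $O$ to norm one. Unfold all measurements and resets into Kraus operators, so that each finite execution path carries a vector. Replace each $\sigma$ by $\sigma-I/2$, which has norm at most $1/2$. This changes each path only by a phase.

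Let $x_j(\theta)$ be the direct sum of the vectors of all paths ending just before their $j$-th parameterized gate. Let $y_j(\theta)$ be the direct sum over terminating paths with exactly $j$ such gates. Then $(y_0,x_1)$ is constant, and

$$
(y_j,x_{j+1})=V_j\,U_j(\theta)\,x_j .
$$

Here $U_j(\theta)$ applies the appropriate gate on each path, and $V_j$ is a contraction independent of $\theta$.

Adjoin to $y_j$ the component $(I-V_j^\dagger V_j)^{1/2}U_jx_j$, and let $O$ act as zero on it. It accounts for runs that diverge without another parameterized gate. Now $V_j$ is an isometry, $\|x_{n+1}\|^2=u_n$, and $f=\sum_j\langle y_j,Oy_j\rangle$.

Put $\Psi=(y_0,\dots,y_n,x_{n+1})$. Let $W_j(\phi)$ be the isometry carrying a vector from just after gate $j$ to its contribution to $\Psi$. Changing one gate at a time gives

$$
\Delta:=\Psi(\phi)-\Psi(\theta)=\sum_{j=1}^nW_j(\phi)\big(U_j(\phi)-U_j(\theta)\big)x_j(\theta).
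$$

For $|\phi-\theta|\le r$, it follows that

$$
\|\Delta\|\le\tfrac r2\Lambda_n(\theta).\tag{1}
$$

The identity also holds for complex $\phi$. Each gate then has norm at most $e^{r/2}$, and

$$
\|\Delta\|\le\tfrac r2e^{nr/2}\Lambda_n(\theta).\tag{2}
$$

Return to real $\phi$, with $x_j,y_j,\Lambda_n$ evaluated at $\theta$. Let $O_n$ act as $O$ on $y_0,\dots,y_n$ and as zero on $x_{n+1}$. Put $f_n=\langle\Psi,O_n\Psi\rangle$ and $v_j(\phi)=W_j(\phi)^\dagger O_n\Psi(\theta)$. Then

$$
f_n(\phi)-f_n(\theta)=2\operatorname{Re}\sum_{j=1}^n\big\langle v_j(\phi),(U_j(\phi)-U_j(\theta))x_j\big\rangle+\langle\Delta,O_n\Delta\rangle .\tag{3}
$$

The range of $W_j$ lies in the components from $y_j$ onward, so $\|v_j(\theta)\|\le\|x_j\|$. The vector $v_n$ is independent of $\phi$, and for $j<n$,

$$
v_j(\phi)=V_j^\dagger\big(Oy_j,\ U_{j+1}(\phi)^\dagger v_{j+1}(\phi)\big).
$$

Backward induction gives $\|v_j(\phi)-v_j(\theta)\|\le\frac r2\sum_{j<i\le n}\|x_i\|$.

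In the first term of (3), replace $v_j(\phi)$ by $v_j(\theta)$. Then replace $U_j(\phi)-U_j(\theta)$ by its linear part, from which it differs by at most $r^2/8$. The result is linear in $\phi-\theta$, and the total error is at most

$$
2\sum_j\Big(\frac{r^2}4\|x_j\|\sum_{j<i\le n}\|x_i\|+\frac{r^2}8\|x_j\|^2\Big)=\frac{r^2\Lambda_n^2}4 .
$$

By (1), the last term of (3) has modulus at most $r^2\Lambda_n^2/4$. Also by (1),

$$
|f(\phi)-f_n(\phi)|\le u_n(\phi)\le2u_n(\theta)+r^2\Lambda_n^2/2 .
$$

Adding the three errors proves the lemma. ∎

### A.2 Proof of Theorem 5.1

**Phase estimation.** With $n-1$ gates we can prepare $n^{-1/2}\sum_{j<n}e^{-ij\theta_i}|j\rangle$. For each $t=1,\dots,n-1$, compute the bit $[j\ge t]$, apply to it the gate conjugated by Hadamards, and uncompute.

Measuring in the Fourier basis of $\mathbb Z_{2n}$ gives $X_n\in\frac\pi n\mathbb Z_{2n}$ with

$$
\Pr(X_n=x)=\frac1{2n^2}\Big|\sum_{j<n}e^{ij(x-\theta_i)}\Big|^2 .
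$$

Hence $X_n$ misses $\theta_i$ by more than $\varepsilon$, modulo $2\pi$, with probability $O(1/(n\varepsilon))$. Also, $\mathbb E\,e^{ijX_n}=(1-|j|/n)e^{ij\theta_i}$ for $|j|\le n$.

**Lemma A.1.** *Let $h$ be periodic and $C^2$, with $|h|\le1$ and second derivatives bounded by $n^2$, for an integer $n\ge1$. An almost surely terminating procedure computes $h$ with bound $O(1)$ and cost $O(n)$ everywhere.*

*Proof.* A univariate trigonometric polynomial $q$ of degree $n$ satisfies $q(\theta)=2\,\mathbb E\,q(X_{2n})-\mathbb E\,q(X_n)$. Applying this in each coordinate computes any $q$ of degree $n$ with bound $3^d\|q\|_\infty$ and $O(n)$ gates.

Jackson's theorem gives $q_i$ of degree $2^in$ with $\|h-q_i\|_\infty\lesssim4^{-i}$. Apply Lemma 3.1 to $h=q_0+\sum_{i\ge1}(q_i-q_{i-1})$. ∎

**A Whitney partition of unity.** Let $\delta:\mathbb R^d\to[0,1]$ be periodic and $1$-Lipschitz. Fix a smooth even probability density supported in the unit ball, and let $\chi_l$ be its rescaling to radius $2^{-l}/8$. For $l\ge0$, put

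$$
\xi_l=\chi_l*\mathbf 1_{\{\delta\le2^{-l}\}},\qquad\zeta_l=\xi_l-\xi_{l+1},\qquad S_l=\{\tfrac7{16}2^{-l}\le\delta\le\tfrac982^{-l}\}.
$$

We have $\xi_0=1$. Moreover, $\xi_l=1$ where $\delta\le\frac782^{-l}$, and $\xi_l=0$ where $\delta>\frac982^{-l}$. So $\zeta_l$ is supported in $S_l$, and $\sum_l\zeta_l=1$ on $\{\delta>0\}$. Each point lies in at most two sets $S_l$, and $|\partial^\alpha\zeta_l|\lesssim2^{l|\alpha|}$ for $|\alpha|\le2$.

**Lemma A.2.** *Let $k\ge0$ be an integer. Let $g$ be periodic and $C^2$ on $\{\delta>0\}$, with $|\partial^\alpha g|\le2^{-k}\delta^{-|\alpha|}$ for $|\alpha|\le2$. There is a procedure with bound $O(2^{-k})$ that, wherever $\delta(\theta)>0$, terminates almost surely with mean $g(\theta)$ and cost $O(\Gamma(2^{-k}/\delta(\theta)))$.*

*Proof.* For $l=0,1,\dots$, run the following test. Use phase estimation to obtain a point $X$ that lies within $2^{-l}/16$ of $\theta$ with probability at least $3/4$. Ask whether $\delta(X)\ge\frac382^{-l}$, and take the majority answer over $O(\log(2+|l-k|))$ repetitions.

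Except with probability $e_l=\frac1{32}(2+|l-k|)^{-2}$, the answer is yes when $\delta(\theta)\ge\frac7{16}2^{-l}$ and no when $\delta(\theta)<\frac5{16}2^{-l}$. Note that $\sum_le_l\le1/16$. After a yes, *select* $l$ and stop testing with probability $7/8$. In all other cases, continue.

Tests $0,\dots,l$ use $N_l$ gates, where $2^l\lesssim N_l\lesssim2^l\log(2+|l-k|)$. The probability $s_l(\theta)$ of selecting $l$ is a trigonometric polynomial of degree at most $N_l$.

For $\theta\in S_l$, tests $0,\dots,l-2$ all say no with probability at least $15/16$. The procedure passes level $l-1$ with probability at least $1/8$. It then selects $l$ with probability at least $\frac{15}{16}\cdot\frac78$. Thus $s_l\ge1/16$ on $S_l$.

Put $h_l=\zeta_lg/s_l$, extended by zero off $S_l$. It is $C^2$, and Bernstein's inequality gives $|\partial^\alpha h_l|\lesssim2^{-k}N_l^{|\alpha|}$. After selecting $l$, run the procedure of Lemma A.1 for $h_l$, using a common bound $O(2^{-k})$ for all $l$. The mean output is $\sum_ls_lh_l=g$.

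Let $l_0\ge0$ be least with $\delta(\theta)\ge\frac7{16}2^{-l_0}$, so that $2^{l_0}\asymp1/\delta(\theta)$. Each level from $l_0$ on, if reached, is selected with probability at least $3/4$. Therefore

$$
\mathbb E_\theta T\lesssim\sum_{j\ge0}4^{-j}N_{l_0+j}\lesssim2^{l_0}\log(2+|l_0-k|).
$$

Multiplying by $2^{-k}$ gives the stated cost. ∎

**Decomposing $f$.** For $k\ge0$, put

$$
\delta_k(\theta)=\sup\{r\in[0,1]:\omega_f(\theta,r)\le2^{-k}\}.
$$

By inclusion of balls, $\delta_k$ is $1$-Lipschitz. It is nonincreasing in $k$ and positive at continuity points of $f$. Using the partition for $\delta_k$, define $F_k=\sum_l\zeta_l\cdot(\chi_l*f)$ on $\{\delta_k>0\}$.

Given $\theta$ in this set, choose an affine $A$ with $|f-A|\le2^{1-k}$ on the ball of radius $\delta_k(\theta)/2$. If $\theta\in S_l$, then $\chi_l$ has radius at most $\frac27\delta_k(\theta)$. Since $\chi_l*A=A$, we have $F_k-A=\sum_l\zeta_l\cdot\chi_l*(f-A)$. It follows that

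$$
|F_k-f|\lesssim2^{-k},\qquad|\partial^\alpha F_k|\lesssim2^{-k}\delta_k^{-2}\quad(|\alpha|=2).
$$

Let $g_0=F_0$ and $g_k=F_k-F_{k-1}$. Up to a constant, $g_k$ satisfies the hypotheses of Lemma A.2 for $\delta_k$ and $|\alpha|=0,2$. Taylor's formula on a segment of length $\delta_k/2$ gives the case $|\alpha|=1$.

Mix the resulting procedures. At each continuity point, the mean is $\sum_kg_k=f$ and the cost is $O(\sum_k\Gamma(2^{-k}/\delta_k))$.

Finally, $\frac14\Gamma(x)\le x\Gamma'(x)\le2\Gamma(x)$ for positive $x\ne1$. The upper bound gives

$$
\Gamma(2^{-k}/\delta_k)\le\Gamma(2^{-k})+2\int_{\delta_k}^1\Gamma(2^{-k}/r)\,\frac{dr}r .
$$

If $\delta_k(\theta)<r\le1$, then $2^{-k}/r<\beta_f(\theta,r)$. By the lower bound, the terms $\Gamma(2^{-k}/r)$ for these $k$ decay geometrically and sum to $O(\Gamma(\beta_f(\theta,r)))$. Summing over $k$ proves the theorem. ∎

### A.3 Proof of Theorem 4.2(b)

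If $\tau_0=0$, then $f$ is affine on a period cell and hence constant. Otherwise, rescale so that $\tau_0=1$. Constant gates shift the parameter, and constant functions need no gates, so we may assume $\theta=0$ and $f(0)=0$.

For $k\ge0$, let $n_k\ge1$ be the number of $n$ with $\tau_n\ge4^{-k}$, and put

$$
G(r)=\sum_{k\ge0}2^{-k}\min(1,n_kr).
$$

Summing geometric series gives

$$
\sum_{k:\,n<n_k}4^{-k}\le\tfrac43\tau_n,\qquad\sqrt{\tau_n}\le\sum_{k:\,n<n_k}2^{-k}.\tag{4}
$$

The second inequality gives $H_n\le G(1/n)^2$. If $\pi/(n+1)<r\le\pi/n$, then $1/n\le r$. Hence $\omega_f(0,r)\le G(r)^2$ for $0<r\le\pi$.

**Step 1: Removing the slopes.** For $0<r\le\pi$, choose $b(r)\in\mathbb R^d$ with $|f(\phi)-b(r)\cdot\phi|\le2G(r)^2$ for $|\phi|\le r$. Put

$$
\gamma(r)=G(r)^2/r,\qquad m(r)=\sum_{k:\,n_kr\le1}4^{-k}n_k .
$$

For $r/2\le r'\le r$, evaluation on the coordinate axes gives $|b(r)-b(r')|\le8\gamma(r)$. Repeated halving gives, for all $r'<r$,

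$$
|b(r)-b(r')|\lesssim\gamma(r)+\int_{r'}^rG(s)^2s^{-2}ds .
$$

Split the sum defining $G(s)$ into three parts.

- The terms with $n_kr\le1$ sum to at most $sG(r)/r$ and contribute $O(\gamma(r))$ to the integral.
- The terms with $n_kr'>1$ sum to at most $G(r')$ and contribute $O(\gamma(r'))$.
- The remaining terms sum to $s\int_0^{1/s}w$, where $w(t)=\sum2^{-k}\mathbf 1_{t<n_k}$ over those $k$. By Hardy's inequality with $p=1$, they contribute $O(\int w^2)$. Expanding the square gives $\int w^2\le3(m(r')-m(r))$.

Thus, for an absolute constant $C$,

$$
|b(r)-b(r')|\le C\big(\gamma(r)+\gamma(r')+|m(r)-m(r')|\big).
$$

As in McShane's extension formula, define

$$
B_i(x)=\inf_{0<r\le\pi}\big\{b_i(r)+C\gamma(r)+C|x-m(r)|\big\}.
$$

Then $B$ is $C$-Lipschitz, and $|B(m(r))-b(r)|\le C\gamma(r)$. Periodicity gives $|b(\pi)|\lesssim1$. Since $m(\pi)=0$, we get $|B(0)|\lesssim1$.

Let $m_k=\sum_{j\le k}4^{-j}n_j$, $c_0=B(m_0)$, and $c_k=B(m_k)-B(m_{k-1})$. Then

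$$
|c_k|\lesssim4^{-k}n_k,\qquad\Big|b(r)-\sum_{k:\,n_kr\le1}c_k\Big|\lesssim\gamma(r).
$$

If the sum is empty, the second bound uses $G(r)=2$ and $|B(0)|\lesssim1$.

Put $q_k(\phi)=\sum_ic_{k,i}\sin(n_k\phi_i)/n_k$. For $|\phi|=r$, we have $|q_k|\lesssim4^{-k}$ and $|q_k-c_k\cdot\phi|\lesssim4^{-k}(n_kr)^2$. Use the first estimate when $n_kr>1$ and the second otherwise. The continuous periodic function $g=f-\sum_kq_k$ then satisfies

$$
|g(\phi)|\lesssim G(|\phi|)^2\qquad(|\phi|\le\pi).\tag{5}
$$

Applying the gate $n_k$ times to $|0\rangle$ and measuring $-Y$ computes $\sin(n_k\phi_i)$. By Lemma 3.1 and (4), $\sum_kq_k$ is computed with weighted tail $O(\tau_n)$. It remains to compute $g$.

**Step 2: Detecting a nonzero parameter.** Each test below picks a uniformly random coordinate $i$ and starts a qubit in $|0\rangle$. It *fires* if a final measurement of the qubit gives $1$. No test fires at $\phi=0$. For $0<r=|\phi|\le\pi$, we condition on the event $|\phi_i|=r$, which has probability at least $1/d$.

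*Plain test $k$* has weight $4^{-k}$. It applies the gate $j$ times, with $j$ uniform in $\{1,\dots,n_k\}$. If $n_kr>1$, choose an integer $j_0\le n_k$ with $j_0r\in[1,\pi]$. Averaging

$$
\sin^2(j_0r/2)\le2\sin^2(jr/2)+2\sin^2((j-j_0)r/2)
$$

over $j$ shows that the test fires with probability at least $\frac16\sin^2\frac12$.

The *damped test* for a finite set $\mathcal B$ of indices, with maximum $K$, uses

$$
w_n=\sum_{k\in\mathcal B:\,n<n_k}2^{-k},\qquad w_{-1}=w_0,
$$

and has weight $w_0^2$. In round $n=0,\dots,n_K-1$, it performs a two-outcome measurement with Kraus operator $D_n=\operatorname{diag}(w_n/w_{n-1},1)$ for continuing. It then applies the gate $R=e^{-i\phi_iX/2}$. On the other outcome, it stops without firing. At $\phi=0$, its weight times $\Pr(T>n)$ is

$$
w_n^2\le4\sum_{k\in\mathcal B:\,n<n_k}4^{-k}.\tag{6}
$$

Let $z_0=|0\rangle$, $z_{n+1}=RD_nz_n$, and $W=\sum_{n\ge0}w_n/w_0$. At $\phi=0$, we have $D_nz_n=(w_n/w_0)|0\rangle$. Since $\|R-I\|\le r/2$, each $z_n$ is within $rW/2$ of its value at $\phi=0$. Therefore

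$$
\langle1|z_{n+1}\rangle-\langle1|z_n\rangle=\langle1|(R-I)D_nz_n\rangle
$$

is within $r^2W/4$ of $-i\sin(\phi_i/2)w_n/w_0$. If $n_Kr\le1$, summing over the rounds gives a firing amplitude of modulus at least $(1/\pi-1/4)rW$. So the weight times the firing probability is

$$
\gtrsim\Big(r\sum_{k\in\mathcal B}2^{-k}n_k\Big)^2.\tag{7}
$$

We now choose the sets $\mathcal B$. Put $\lambda_K=\sum_{k\le K}2^{-k}n_k$ and $K_0=0$. Let $K_{j+1}$ be the least $K$ with $\lambda_K\ge2\lambda_{K_j}$, as long as one exists. Take $\mathcal B_0=\{0\}$ and $\mathcal B_j=(K_{j-1},K_j]$. The sum of $2^{-k}n_k$ over $\mathcal B_j$ is at least $\lambda_{K_j}/2$.

The *detector* runs one plain test or one of these damped tests, chosen with probability proportional to its weight. The total weight is $\asymp1$. The sets $\mathcal B_j$ are disjoint, so (4) and (6) bound the detector's tail at $0$ by $O(\tau_n)$.

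Its firing probability $s(\phi)$ is a uniformly convergent sum of trigonometric polynomials, hence continuous. We claim that

$$
s(\phi)\gtrsim G(r)^2.\tag{8}
$$

The terms of $G(r)$ with $n_kr>1$ form a geometric series. The plain test for the first such $k$ accounts for the square of their sum.

If there are terms with $n_kr\le1$, take the last $j$ with $n_{K_j}r\le1$. It exists because $2^j\le\lambda_{K_j}\le2n_{K_j}$. These terms sum to at most $2r\lambda_{K_j}$, so (7) for $\mathcal B_j$ accounts for the square of their sum. This proves (8).

**Step 3: Computing the remainder.** Put $h=g/s$ off $2\pi\mathbb Z^d$, and $h=0$ on it. By (5) and (8), $h$ is $O(1)$ and continuous off this lattice.

Run the detector. If it fires, run the procedure of Theorem 5.1, rescaled, for $h$. Otherwise output a fair sign with the same bound. This terminates almost surely at every $\phi$ and has mean $sh=g$. At $\phi=0$ only the detector runs, so the weighted tail is $O(\tau_n)$. Mixing with Step 1 completes the proof. ∎

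### A.4 Proof of Theorem 5.2

Fix a smooth $\psi:\mathbb R\to[0,1]$, supported in $[0,1]$, with $\psi(1/2)=1$. A *gadget* is specified by a closed interval $I$ of length $\lambda\le1$, a multiple $L\ge32$ of $4$, and a height $a>0$.

The interval $I$ is the cell of generation $0$. The left quarter of each cell $J$ of generation $j<L$ is cut into cells of length $|J|/L$, which belong to generation $j+1$. Cells of generation $L$ are *leaves* and have length $\eta=\lambda L^{-L}$. The others are *inner* cells.

The *gadget function* equals $a\psi$, rescaled to fit, on each leaf, and vanishes elsewhere. For an inner cell $J$ with midpoint $c_J$, its *zone* is the open interval of radius $|J|/4$ about $c_J$. The zones are pairwise disjoint and meet no leaf.

**Lemma A.3.** *There are constants $c_*>0$ and $L_0$ with the following property. Suppose that $L\ge L_0$, that $f$ agrees with the gadget function on the leaves, and that a program with $\|O\|=M$ computes $f$. Let $\nu\ge1$ be an integer with $\nu\lambda\le1/L$ and $M\nu^2\lambda^2\le a/16$. Then some inner cell $J$ satisfies*

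$$
\sum_{\nu\le n<1/\eta}u_n(c_J)>c_*\log L\cdot\frac a{|J|}.
$$

*Proof.* Suppose not, and put $K=c_*\log L$. Choosing $c_*$ small and then $L_0$ large, we may assume that $K\ge1$ and $L\ge e^{CK}$ for any prescribed absolute constant $C$.

Fix an inner cell of generation $j$, length $\ell$ and midpoint $c$. For $2\nu\le n\le1/\eta$, Cauchy–Schwarz and the monotonicity of $u_n$ give

$$
\ell^2\Lambda_n(c)^2\le a/8+2Kn\ell a,\qquad u_n(c)\le\frac{2Ka}{n\ell}.\tag{9}
$$

Put $n_j^-=\lfloor1/(16K\ell)\rfloor$ and $n_j^+=\lceil32K/\ell\rceil$. Our choice of $L$ ensures that both lie in $[2\nu,1/\eta]$ and that $n_j^-\ge1/(32K\ell)$. It also makes the windows $(n_j^-,n_j^+]$ of different generations disjoint.

The cell contains a leaf, where $f$ takes the values $0,a,0$ at equally spaced points. So $\omega_f(c,\ell)\ge a/2$. Lemma 4.1 and (9) give

$$
a/8\le u_{n_j^-}(c)\le64K^2a,\qquad u_{n_j^+}(c)\le a/16.\tag{10}
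$$

Hence $h_j=u_{n_j^-}-u_{n_j^+}$ satisfies $h_j(c)\ge a/16$.

In the notation of Appendix A.1, let $Y=(y_i)_{n_j^-<i\le n_j^+}$. Then $h_j$ extends to the entire function $\langle Y(\bar z),Y(z)\rangle$. By (2), (9) and (10), we have $|h_j(z)|\le ae^{C_1K}$ for $|z-c|\le\ell$, with $C_1$ absolute.

The two-constants theorem yields a point in the left quarter of the cell where $h_j\ge2ae^{-C_2K}$, with $C_2$ absolute. Cauchy's estimate gives $|h_j'|\le2ae^{C_1K}/\ell$ on that quarter. Cells of the next generation have length $\ell/L$, so $h_j\ge ae^{-C_2K}$ throughout one of them.

Start from $I$ and descend to such a cell $L$ times. At any point $\theta$ of the final leaf, disjointness of the windows gives

$$
u_{n_0^-}(\theta)\ge\sum_{j<L}h_j(\theta)\ge La\,e^{-C_2K}.
$$

But (1), (9) and (10), applied at $c_I$, give $u_{n_0^-}(\theta)\le81K^2a$. This contradicts the choice of $L$. ∎

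**The function.** Put $\tilde\Phi(x)=\int_0^x\Phi(v)\,dv/v$, which is again $o(x\log\log(1/x))$. For $m\ge1$, choose a multiple $L_m\ge\max(32,L_0)$ of $4$ so large that, with $b_m=1/\log L_m$,

$$
\tilde\Phi(8x)\le2^{-m}x\log\log(1/x)\qquad(0<x\le b_m).
$$

A gadget of *phase* $m$ has $L=L_m$ and $a=b_m\eta$. For its inner cells, $x_J=a/|J|$ lies in $[b_mL^{-L},b_m]$. Consequently,

$$
\tilde\Phi(8x_J)\le2^{1-m}x_J/b_m.\tag{11}
$$

We build an infinite tree of gadgets, each carrying a phase $m$ and a *balance* $w<b_m$. The root has $I=[0,1]$, phase $1$ and balance $0$. Each inner cell $J$ of a gadget receives a child gadget centred at $c_J$:

- If $w+x_J<b_m$, the child has phase $m$ and balance $w+x_J$.
- Otherwise, it has phase $m+1$ and balance $0$.

A child of phase $m'$ has length $\lambda'=b_{m'}L_{m'}^{-L_{m'}}\eta^3$, where $\eta$ is the parent's leaf length. Its height $a'$ then satisfies $\lambda'^2=a'\eta^3$ and $a'\le\eta^3\le a$. It lies within $|J|/16$ of $c_J$.

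Along any infinite branch, each phase lasts finitely many steps, and

$$
b_m\le\sum_{\text{steps in phase }m}x_J<2b_m.\tag{12}
$$

Let $f$ be the sum of all gadget functions, extended periodically from $[-\pi,\pi]$. Distinct gadget functions have disjoint supports and slopes at most $\|\psi'\|_\infty$, and their heights tend to zero with depth. So $f$ is Lipschitz, takes values in $[0,1]$, and agrees with each gadget function on its leaves.

**The integral is bounded.** Fix $\theta\in[-\pi,\pi]$. Start at the root, with $R_0=1$. If $\theta$ lies within $|J|/8$ of the midpoint of an inner cell $J$ of the current gadget, move to that child and set $R_{i+1}=|J|/8$.

At step $i$, only the current gadget and its descendants contribute to $f$ at distance less than $R_i$ from $\theta$. So $\beta_f(\theta,r)\le a/r$ for $r<R_i$. The range $R_{i+1}\le r<R_i$ therefore contributes at most $\tilde\Phi(8x_J)$ to the integral. By (11) and (12), these contributions sum to at most $4$. If the descent is infinite, they cover all $r\in(0,1)$.

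If the descent stops, $\theta$ is at distance greater than $\eta$ from every child of the last gadget. For $r<R_i$, we then have $\beta_f\le Cb_mr/\eta$ when $r\le\eta$, by smoothness of $\psi$, and $\beta_f\le b_m\eta/r$ otherwise. Here $C\ge1$ is absolute. The remaining contribution is at most $2\tilde\Phi(C)$.

**Every program is slow somewhere.** Fix a program for $f$ with $\|O\|=M$. Consider a gadget whose parent has leaf length $\eta\le1/(64M)$. Lemma A.3 applies to it with $\nu=\lceil1/\eta\rceil$, because

$$
\nu\lambda'\le1/L_{m'},\qquad M\nu^2\lambda'^2\le4M\eta a'\le a'/16 .
$$

The lemma applies in the same way to all its descendants.

Starting from this gadget, repeatedly move to the child at the cell $J_i$ supplied by the lemma. Let $m_i$ and $\eta_i$ be the phases and leaf lengths along the branch. The nested intervals have a common point $\theta^*$, with $|\theta^*-c_{J_i}|\le\eta_i^3$.

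By (1), $|u_n(\phi)-u_n(\theta)|\le Mn|\phi-\theta|$. So replacing $c_{J_i}$ by $\theta^*$ changes the sum in Lemma A.3 by at most $M\eta_i$. The ranges of $n$ for different $i$ are disjoint. Hence

$$
\operatorname{cost}(\theta^*)\ge\sum_i\Big(\frac{c_*\,x_{J_i}}{b_{m_i}}-M\eta_i\Big).
$$

The series $\sum_i\eta_i$ converges. By (12), each of the infinitely many complete phases contributes at least $c_*$ to the positive terms. Therefore $\mathbb E_{\theta^*}T=\infty$. ∎
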